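# The Conformal Gauge: Discretization-Mismatch Lower Bounds for Connectivity-Based Attention on Random Delaunay Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention computed from mesh connectivity is an attractive building block for neural operators. Rigotti, Thumiger and Frick bound the discretization mismatch of one such block, GIST, under uniform sampling, and propose extending the bound to non-uniformly refined meshes. We show that this extension is impossible for Delaunay meshes of random samples, because the mesh has a gauge freedom of its own. Draw $n$ independent nodes from a density bounded above and below on a closed smooth manifold of dimension $m\in\{2,3\}$. We prove that a conformal change of metric moves the law of the entire Delaunay complex by only $\widetilde O(n^{1/2-2/m})$ in total variation, even if node positions are revealed at mesh resolution. Connectivity therefore cannot tell refinement from curvature. Benjamini and Schramm proved such an invariance for percolation crossings; ours covers every statistic of the complex. With the rounded positions revealed, our exponent is optimal and the invariance fails in every dimension $m\ge4$. Consequently, in dimensions two and three, every normalized attention whose weights are $O(1/n)$ and depend only on connectivity has mismatch $\Omega(1)$ on some shape, even for nearly uniform densities. For surfaces of genus zero, this holds on every shape.

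## 1 Introduction

A neural operator should give nearly the same answer on any two fine meshes of one domain [5]. The Gauge-Invariant Spectral Transformer (GIST) [1] pursues this goal with attention weights computed from the adjacency matrix of the mesh. It performs well on large aerodynamic problems [1, 2]. Its authors give a mismatch bound $O(n^{-1/(m+4)})+O(r^{-1/2})$ for one attention block with embedding dimension $r$.

That bound relies on spectral convergence for neighbourhood graphs [3] and assumes uniform sampling. Simulation meshes are graded, and [1] names non-uniform sampling as the next step for the theory. We ask whether any method based on connectivity can take this step.

**Two gauge freedoms.** The *spectral gauge* is the choice of an eigenvector basis, and an architecture can remove it. The *conformal gauge* lies in the data. Refining a region with density $\rho$ resembles inflating it by the metric $\rho^{2/m}g$ and sampling uniformly. The resemblance is not exact: on the same nodes, the two Delaunay complexes can differ in order $n^{1-2/m}$ places. A global computation might detect these differences and undo the grading. We prove that none can in dimensions two and three.

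**Main contributions.** For Delaunay meshes of independent samples from closed smooth manifolds, our contributions are:

1. proving that the law of the complex is conformally invariant up to $\widetilde O(n^{-1/2})$ in total variation for $m=2$, and up to $\widetilde O(n^{-1/6})$ for $m=3$, for densities bounded above and below (Theorem 4.1);
2. showing that both exponents and the restriction $m\le3$ are sharp when rounded node positions are observed as well (Theorem 4.2);
3. deriving constant mismatch lower bounds in these dimensions for all normalized connectivity-based attention with weights $O(1/n)$, a condition implied by the hypotheses of the GIST bound (Theorems 4.4 and 4.5).

## 2 Related works

**Discretization-invariant learning on meshes.** DiffusionNet [6] and intrinsic mesh attention [7] use metric information to obtain robustness to remeshing. Failures of particular connectivity-based layers are known. The receptive field of message passing shrinks under refinement [8], and a degree-normalized graph convolution can give different outputs on two triangulations of the same vertices [9]. These examples leave open whether a global rule could succeed.

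**Geometry from unweighted graphs.** In a fixed-radius neighbourhood graph, degrees reveal the density, which can then be normalized away [10]. Geometry can also be recovered from sufficiently dense directed nearest-neighbour graphs in Euclidean domains [11], and from random geometric graphs on manifolds [12]. The metric $\rho^{2/m}g$ is familiar as the limit of particular density-adapted Laplacians [13]. Similarly, random walk on Delaunay triangulations with geometric conductances converges to Brownian motion up to a time change [14]. Such limit theorems describe one statistic of the graph, and do not bound the information in the others.

**Random Delaunay complexes.** The closest work is that of Benjamini and Schramm [4]. They prove that Voronoi percolation crossing probabilities in dimensions two and three are asymptotically unchanged by a conformal change of metric. We take two ideas from them. First, small balls of conformal metrics agree to high order; Lemma A.1 is a version of this fact. Second, the number $n^{1-2/m}$ of resulting defects should be compared with $\sqrt n$. Deterministic stability of Delaunay complexes away from degeneracy is studied in [15]. For $m\ge3$ the complex need not triangulate the manifold [16], and we never assume that it does.

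**Positioning our results.** To our knowledge, Theorem 4.1 is the first total variation bound for Delaunay complexes under general conformal changes. It controls every event determined by the complex and the rounded positions, at a polynomial rate. This is what allows lower bounds that are independent of the filter, the feature map and the computational budget.

## 3 Approach

### 3.1 Preliminaries

**Delaunay meshes.** Throughout, $M$ is a closed connected smooth manifold of dimension $m\ge2$, and metrics are smooth. Given continuous functions $F_1,\dots,F_n$ on $M$, let $I(z)$ be the set of indices minimizing $F_i(z)$. Their *nerve* consists of all nonempty subsets of the sets $I(z)$. We call $z$ a *witness* for these subsets.

The Delaunay complex $\mathrm{Del}_g(X)$ of $X=(X_1,\dots,X_n)$ is the nerve of the functions $d_g(\cdot,X_i)^2$. It is an abstract complex on $\{1,\dots,n\}$, and it determines the mesh graph. For $n\ge3$, put
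$$h=n^{-1/m},\qquad \varepsilon_n=n^{1/2-2/m}(\log n)^{m+6}.$$

**Rounded positions.** A *$\Lambda$-quantizer* is a measurable map $q$ from $M$ to a finite set such that
$$\mathrm{vol}_g\{x: q\text{ is not constant on }B_g(x,t)\}\le\Lambda t/h\qquad\text{for all }t>0.\tag{1}$$
An example is a grid whose side is a fixed fraction of $h$. We write $q(X)=(q(X_i))_i$.

**Connectivity-based attention.** A *rule* maps a complex on $n$ vertices, together with independent randomness, to a row-stochastic matrix $(\alpha_{ij})$. Its output on a field $v:M\to\mathbb R$ is
$$o_i=\sum_j\alpha_{ij}\,v(X_j).$$
The rule is *$L$-bounded* if $\alpha_{ij}\le L/n$.

GIST's gauge-invariant block is a rule. It has $\alpha_{ij}\propto\langle\varphi(\tilde\phi_i),\varphi(\tilde\phi_j)\rangle$, where $\varphi\ge0$ is a feature map and the $\tilde\phi_i$ are rows of a randomly projected filter of the normalized adjacency matrix. The output bound in [1] assumes bounded embeddings and a normalizer of order $n$, which make the rule $L$-bounded.

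**Discretization mismatch.** Let $g$ have unit volume and let $\rho\ge1/2$ be a smooth probability density. The fine mesh has $n$ independent nodes of density $\rho$. The coarse mesh is the Delaunay complex of the nodes that remain after keeping each $X_i$ independently with probability $1/(2\rho(X_i))$. Whatever $\rho$ is, it has a $\mathrm{Bin}(n,1/2)$ number of independent uniform nodes. Define
$$\mathrm{Mis}_n(g,\rho)=\sup_{\|v\|\le1}\ \mathbb E\,\frac2n\sum_{i\text{ kept}}\bigl|o_i^{\rm fine}-o_i^{\rm coarse}\bigr|,$$
where $\|\cdot\|$ is a fixed $C^2$ norm dominating the supremum norm. For $0<\beta\le1/2$, we call $\rho$ *$\beta$-mild* if $\|\rho-1\|\le\beta$.

### 3.2 Our approach: changing the metric one node at a time

After reparametrizing the centres of balls, a conformal change perturbs squared distances by a relative amount $\eta\approx h^2$. We let each node choose between the original and the perturbed distance function, and interpolate in the probability of that choice.

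Switching one node changes the complex with probability about $\eta$. Summing over nodes gives $n\eta$, which does not tend to zero even on surfaces. However, an observer does not know the node's exact position. The positions that produce a given complex form a region bounded by nearly spherical walls, and the switch moves these walls only slightly. We show that its statistical cost, on the squared Hellinger scale, is $\widetilde O(\eta^2)$. Contributions of distant nodes are orthogonal, so the total variation distance is $\widetilde O(\sqrt n\,\eta)$.

## 4 Results

### 4.1 Conformal invariance in total variation

**Theorem 4.1.** *Let $g'=e^{2\omega}g$ with $\omega$ smooth. Let $X_1,\dots,X_n$ be independent with a common law $\mu$ whose density with respect to $\mathrm{vol}_g$ lies in $[1/\Lambda,\Lambda]$. For every $\Lambda$-quantizer $q$,*
$$\mathrm{TV}_n:=d_{\rm TV}\Bigl(\bigl(\mathrm{Del}_g(X),q(X)\bigr),\ \bigl(\mathrm{Del}_{g'}(X),q(X)\bigr)\Bigr)\le C\varepsilon_n .$$
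*The constant depends only on $M,g,\Lambda,\omega$, and is uniform for $\omega$ in a compact subset of $C^\infty(M)$.*

*Proof sketch.* Lemma A.1 turns the conformal change into a fourth-order perturbation. Interpolation and locality reduce the problem to a single node (Lemma A.2). Near a wall that is isolated at scale $\delta$, only a fraction of order $\eta/\delta$ of either adjacent region is affected (Lemma A.4). An affected node is isolated only at scale $\delta$ with probability $\widetilde O(\eta\delta)$ (Lemma A.5). Each dyadic scale therefore contributes $\widetilde O(\eta^2)$. The full proof is in Appendix A.1.

Take $\mu=\rho\,\mathrm{vol}_g$ with $\rho$ smooth and positive, and $g'=\rho^{2/m}g$. For $m\le3$, no test on connectivity can asymptotically distinguish a graded mesh of $(M,g)$ from a uniform mesh of $(M,g')$.

### 4.2 Sharpness

**Theorem 4.2.** *For each $m\ge2$, take the flat torus with uniform $\mu$. There are a smooth $\omega$, a constant $c>0$ and grid quantizers of side $\Theta(h)$ such that, for large $n$,*
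$$\mathrm{TV}_n\ge \frac{c\,n^{1/2-2/m}}{\sqrt{\log n}}\quad(m=2,3),\qquad \mathrm{TV}_n\ge c\quad(m=4),\qquad \mathrm{TV}_n\to1\quad(m\ge5).$$

*Proof sketch.* We count Delaunay simplices whose rounded vertices form a fixed pattern. The conformal change shifts the mean count by order $nh^2$, while the fluctuations are $O(\sqrt n)$. See Appendix A.2.

### 4.3 Neural operators

We say that a rule *converges* to $T:C^2(M)\to C(M)$ if $\mathbb E\frac1n\sum_i|o_i-Tv(X_i)|\to0$ for every $v$. Theorem 4.1 identifies what a convergent rule computes on graded meshes.

**Corollary 4.3.** *Let $m\in\{2,3\}$. Suppose a rule converges to $T_g$ under uniform sampling, for every unit-volume $g$ in a conformal class. Then on $(M,g)$ with a smooth positive density $\rho$, it converges to $T_{\rho^{2/m}g}$. Hence its limit is independent of the density if and only if $T_g$ is constant on the class.*

For example, a rule that computes heat diffusion on all uniform meshes computes the heat diffusion of a different shape on graded ones. The next two results do not assume convergence.

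**Theorem 4.4 (Every topology).** *Let $m\in\{2,3\}$, and fix a conformal class on $M$, $L\ge1$ and $\beta\in(0,1/2]$. There are $c>0$, $n_0$ and a finite list of pairs $(g,\rho)$, with $g$ a unit-volume metric in the class and $\rho$ $\beta$-mild, with the following property. For every $n\ge n_0$ and every $L$-bounded rule, some pair in the list has $\mathrm{Mis}_n(g,\rho)\ge c$.*

In genus zero, the lower bound holds even for a rule designed for a single known shape. Define, under uniform sampling,
$$\mathrm{Spread}_n=\mathbb E\,\frac1n\sum_{i,j}\alpha_{ij}\,d_g(X_i,X_j)^2.$$

**Theorem 4.5 (Every shape of genus zero).** *Let $g$ be any unit-area metric on $S^2$, and let $\beta\in(0,1/2]$. There are $c,C>0$, depending only on $g$ and $\beta$, such that every rule satisfies*
$$\sup_{\rho\ \beta\text{-mild}}\mathrm{Mis}_n(g,\rho)\ \ge\ c\,\mathrm{Spread}_n-C\,n^{-1/2}(\log n)^8 .$$
*For an $L$-bounded rule and $n\ge4L$, we have $\mathrm{Spread}_n\ge c/L$.*

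Thus the mismatch can vanish only if the attention becomes local.

*Proof sketch.* Small mismatch lets us change the density while fixing the metric. Theorem 4.1 lets us change the metric conformally while fixing the sampling law. Alternating these moves connects two nearly singular sampling laws, on which bounded attention must behave differently. On the sphere, the same moves force approximate equivariance under the Möbius group, which forces locality. See Appendix A.3.

## 5 Conclusions

In dimensions two and three, the connectivity of a random Delaunay mesh does not reveal the conformal factor of the metric. Removing the spectral gauge therefore does not make global attention invariant under graded refinement. A guarantee for such meshes needs metric input, such as edge lengths, element areas or coordinates, in the attention weights.

**Limitations and future work.** Our results do not contradict the bound of [1], which concerns neighbourhood graphs of uniform samples. They also do not constrain the full GIST network, whose other branches can compute weights from coordinates. Random Delaunay meshes are a model of graded meshes, and a particular mesh generator may leave other traces of the grading. Theorem 4.2 uses rounded positions, so we do not determine the optimal rate for connectivity alone. We have not optimized logarithms.

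## A Proofs

Constants $c,C>0$ may change from line to line and never depend on $n$. We may assume that $n$ is large. We write $B_R$ for the closed Euclidean ball of radius $R$ about the origin.

### A.1 Proof of Theorem 4.1

#### Stage 1: a conformal change is a fourth-order perturbation

A *$g$-cost* is a continuous function $\chi:M\times M\to[0,\infty)$ that is positive off the diagonal, smooth near it, and satisfies $\chi=d_g^2+O(d_g^4)$.

**Lemma A.1.** *There are a $g$-cost $\chi$ and $r_0>0$ such that $\mathrm{Del}_{g'}(X)$ is the nerve of $(\chi(\cdot,X_i))_i$ whenever $X$ is $r_0$-dense. If $\omega$ and $\nabla\omega$ vanish at $z$, then $\chi(z,\cdot)=d_{g'}(z,\cdot)^2$ near $z$.*

*Proof.* Define
$$\psi_\tau(z)=\exp_z\bigl(\tfrac\tau2\nabla\omega(z)\bigr),\qquad H(z,x,\tau)=e^{-2\omega(z)}d_{g'}(\psi_\tau(z),x)^2-\tau .$$
In a chart, a squared distance is smooth near the diagonal and symmetric. It therefore equals the metric at the midpoint, applied to the difference vector, up to a fourth-order error. In $g$-normal coordinates at $z$, with $\xi=\nabla\omega(z)$, this gives
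$$e^{-2\omega(z)}d_{g'}(w,x)^2=|x-w|^2\bigl(1+\langle\xi,x+w\rangle\bigr)+O\bigl((|x|+|w|)^4\bigr).$$
For $w=|x|^2\xi/2$ the cubic terms cancel, so $H(z,x,|x|^2)=O(|x|^4)$.

Also $H(z,z,0)=0$ and $\partial_\tau H(z,z,0)=-1$. Hence, for $d_g(z,x)\le r_1$ with $r_1$ small, $H$ is strictly decreasing on a fixed interval around $\tau=0$. It has a smooth root there, satisfying $\bar\chi=d_g^2+O(d_g^4)$ and $\bar\chi\ge d_g^2/2$. Set $\chi=\min(\bar\chi,r_1^2/2)$ for $d_g\le r_1$, and $\chi=r_1^2/2$ otherwise.

For small $\tau\ge0$ and all $z,x\in M$, the numbers $\chi(z,x)-\tau$ and $H(z,x,\tau)$ have the same sign. The map $(z,\tau)\mapsto(\psi_\tau(z),e^{2\omega(z)}\tau)$ is a diffeomorphism between neighbourhoods of $M\times\{0\}$ and preserves the sign of $\tau$. So $\chi$ and $d_{g'}^2$ have the same small open balls, with the same bounding level sets.

A set of nodes belongs to a nerve exactly when it lies on the bounding level set of an empty ball. For a dense sample, all empty balls are small. This proves the first claim. The second follows from the definition of $H$. ∎

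The construction is uniform for $\omega$ in a compact set. It remains to compare the nerves of two $g$-costs, $\chi_0=d_g^2$ and $\chi_1=\chi$.

#### Stage 2: reduction to one node

Let $\ell=(A\log n/n)^{1/m}$, with $A$ a large constant. Partition $M$ into the Voronoi cells of a maximal $\ell$-separated set. Each cell contains the open ball of radius $\ell/2$ about its centre and lies within distance $\ell$ of that centre.

The *coordinates of a cell* are normal coordinates at its centre, divided by $\ell$. In these coordinates,
$$\ell^{-2}\chi_b(z,x)=|z-x|^2+e_b(z,x),\qquad |e_b|,\,|\nabla e_b|\le\eta:=C\ell^2\quad\text{on }B_8\times B_8.\tag{2}$$
Indeed, before rescaling, the error is smooth and vanishes to fourth order at the origin.

The cell index satisfies (1), even with $\ell$ in place of $h$. To see this, note that each cell has boundedly many neighbours. By (2), the difference of squared distances to two neighbouring centres is $C^1$-close to an affine function of slope at least $2$. So, for $t\le\ell$, each of the $O(\ell^{-m})$ cells contributes volume $O(t\ell^{m-1})$.

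We may therefore refine $q$ so that it determines the cell. Let $\mathcal E$ be the event that every cell contains between $m+3$ and $C\log n$ nodes. It is determined by $q(X)$, and Chernoff bounds give $\mathbb P(\mathcal E^c)\le1/n$. On $\mathcal E$, each $z$ has a node within $2\ell$, even after one node is removed. Thus every minimizer at $z$ lies within $3\ell$ of $z$.

Give the nodes independent Bernoulli$(p)$ marks $b_i$, and write $Y_i=(X_i,b_i)$. Let $\mathcal O$ consist of $q(X)$ and the nerve of $(\chi_{b_i}(\cdot,X_i))_i$. We must compare its laws at $p=0$ and $p=1$. Given the other marked nodes $Y_{-i}$, define for each possible observation $G$
$$\pi^i_b(G)=\mu\{x:\mathcal O=G\text{ when }Y_i=(x,b)\},\qquad \Delta_i=\sum_{G\in\mathcal E}\frac{(\pi^i_1(G)-\pi^i_0(G))^2}{\pi^i_1(G)+\pi^i_0(G)},$$
with $0/0=0$.

**Lemma A.2.** $\mathrm{TV}_n\le 1/n+C\bigl(n\log n\cdot\sup_p\mathbb E_p\Delta_1\bigr)^{1/2}$.

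*Proof.* Let $f$ take values in $[0,1]$ and vanish off $\mathcal E$. For $0<p<1$, put
$$S_i=\frac{\pi_1^i(\mathcal O)-\pi_0^i(\mathcal O)}{p\,\pi_1^i(\mathcal O)+(1-p)\,\pi_0^i(\mathcal O)}.$$
Differentiating the product law of the marks, as in Russo's formula [17], gives
$$\frac d{dp}\mathbb E_pf(\mathcal O)=\sum_i\mathbb E_p\sum_Gf(G)\bigl(\pi_1^i(G)-\pi_0^i(G)\bigr)=\mathbb E_p\Bigl[f(\mathcal O)\sum_iS_i\Bigr].$$
The law of $q(X_i)$ does not depend on $b_i$, so $\mathbb E_p[S_i\mid Y_{-i},q(X_i)]=0$. Since $p\pi_1+(1-p)\pi_0\ge p(1-p)(\pi_1+\pi_0)$, we also have
$$\mathbb E_p[1_{\mathcal E}S_i^2]\le\frac{\mathbb E_p\Delta_1}{p(1-p)}.$$

Condition on a value of $q(X)$ in $\mathcal E$. Changing $Y_i$ without changing $q(X_i)$ affects $I(z)$ only within $4\ell$ of the centre of the cell of $X_i$. It can therefore create or destroy only simplices whose vertices lie within $7\ell$ of that centre. Their presence is determined by the nodes within $13\ell$. Hence $S_i$ depends only on nodes whose cell centres lie within $14\ell$ of that centre.

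If $j$ is not one of these $O(\log n)$ nodes, then by symmetry $S_j$ is determined by $Y_{-i}$ and $q(X_i)$. So $\mathbb E_p[S_iS_j\mid q(X)]=0$. Bounding the other products by $(S_i^2+S_j^2)/2$ yields
$$\mathbb E_p\Bigl[1_{\mathcal E}\Bigl(\sum_iS_i\Bigr)^2\Bigr]\le \frac{Cn\log n\;\mathbb E_p\Delta_1}{p(1-p)}.$$
Apply Cauchy–Schwarz and integrate in $p$, using that $(p(1-p))^{-1/2}$ is integrable. ∎

#### Stage 3: the geometry of a wall

Fix $Y_2,\dots,Y_n$ and a cell $U$ such that $\mathcal E$ holds when $X_1\in U$. Work in the coordinates of $U$. Write $y_j$ for the position of node $j$, with $y_1=x$, and call a node *local* if it lies in $B_8$. There are at least $m+3$ local nodes.

Let $F_j$ be the rescaled cost function of node $j$. When $Y_1=(x,b)$, write $F_{x,b}$ for $F_1$ and $\mathcal O(x,b)$ for the observation. Call $x$ *pivotal* if $\mathcal O(x,0)\ne\mathcal O(x,1)$.

We measure degeneracy through the classical lifting $\hat y=(1,y,|y|^2)\in\mathbb R^{m+2}$:
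$$s(\sigma)=\min_{|\lambda|=1}\Bigl|\sum_{j\in\sigma}\lambda_j\hat y_j\Bigr|.$$
Enlarging $\sigma$ cannot increase $s(\sigma)$. Two local nodes at distance $r$ form a set with $s\le Cr$.

A *path* moves $F_1$ linearly from $F_{x',b'}$ to $F_{x'',b''}$, where $x',x''\in U$. Suppose $1\in I(z)$ at some time on a path. Then one of the two endpoint functions is at most $5$ at $z$, so $z\in B_4$ and all nodes of $I(z)$ are local. Call $I(z)$ *critical* if it contains $1$ and the gradients $\nabla F_j(z)$, $j\in I(z)$, are affinely dependent.

**Lemma A.3.** *(i) The nerve is constant along a path with no critical set.*

*(ii) Suppose $x',x''$ lie within $t$ of $x$, and $I$ is critical at some time on the path. Then every $I'\subseteq I$ of size $\min(|I|,m+2)$ has $s(I')\le C(t+\eta)$, evaluated with $y_1=x$.*

*Proof.* (i) The set of times at which a given simplex is present is closed, by compactness. We show that it is open. Take a witness $z$. If $1\notin I(z)$, then $z$ is still a witness at nearby times. Otherwise $(F_j-F_1)_{j\in I(z)\setminus\{1\}}$ is a submersion at $z$. At nearby times it has a zero near $z$, where the remaining functions are still strictly larger.

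(ii) The gradients indexed by $I'$ are affinely dependent. Choose a unit vector $\lambda$ with $\sum\lambda_j=0$ and $\sum\lambda_j\nabla F_j(z)=0$. Since the values tie, $\sum\lambda_jF_j(z)=0$ too. By (2), $\sum\lambda_jy_j$ and $\sum\lambda_j|z-y_j|^2$ are $O(t+\eta)$. Hence so is $\sum\lambda_j\hat y_j$. ∎

In particular, for every pivotal $x$ there is a local $(m+2)$-set $\sigma\ni1$ with $s(\sigma)\le C\eta$. Call this set *$\delta$-isolated* if $\delta\le1$, every other local $(m+2)$-set has $s\ge\delta$, and $q$ is constant on the open ball $B(x,\delta)$.

**Lemma A.4.** *There are constants $a\in(0,1)$ and $C_1>16$ such that the following holds outside a null set of $x$. Let $x$ be pivotal, and let $\sigma$ be $\delta$-isolated with diameter $r$, where $r\delta\ge C_1\eta$. Put $B=B(x,a\delta)$. Then:*

*(i) the pivotal points in $B$ have volume at most $C\delta^{m-1}\eta/r$;*

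*(ii) for each $b$, the set $\{x'\in B:\mathcal O(x',b)=\mathcal O(x,b)\}$ has volume at least $c\delta^m$.*

*Proof.* We choose $a$ small and then $C_1$ large. Since $r\le16$, the ratio $\eta/\delta$ is small. Any two nodes of $\sigma$ belong to another local $(m+2)$-set, so $\delta\le Cr$. We may thus assume $a\delta\le r/6$ and $r^2\ge16\eta$.

*Only $\sigma$ can be critical.* Let $I$ be critical on a path with endpoints in $B$. If $|I|\ne m+2$, Lemma A.3(ii) gives at least two local $(m+2)$-sets with $s\le C(a\delta+\eta)<\delta$, namely subsets or supersets of $I$. This contradicts isolation. So $|I|=m+2$, and the same bound forces $I=\sigma$.

*There is only one possible witness.* Put $\kappa=\sigma\setminus\{1\}$. Since $x$ is pivotal, the functions $F_j$, $j\in\kappa$, tie at some $z_*\in B_4$, with value $\tau_*$. Suppose they also tie at another point of $B_4$, lying in unit direction $u$ from $z_*$. Difference quotients and (2) show that $\langle u,y_j\rangle$ is constant on $\kappa$ up to $O(\eta)$.

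The square matrix with rows $(1,y_j)$, $j\in\kappa$, then has least singular value $O(\eta)$. So some unit $\lambda$ has $\sum\lambda_j(1,y_j)=O(\eta)$. The tie at $z_*$ gives
$$|y_j|^2=\tau_*-|z_*|^2+2\langle z_*,y_j\rangle+O(\eta),$$
and hence $s(\kappa)\le C\eta<\delta$. Adding a local node outside $\sigma$ to $\kappa$ contradicts isolation.

*One sign determines the observation.* Define
$$\theta_b(x')=F_{x',b}(z_*)-\tau_*,\qquad\theta(x')=|x'-z_*|^2-\tau_*,$$
so that $|\theta_b-\theta|\le\eta$. On a path with endpoints in $B$, a critical set requires $F_1(z_*)=\tau_*$. This value is affine along the path. By Lemma A.3(i), all pairs $(x',b)\in B\times\{0,1\}$ with the same nonzero sign of $\theta_b(x')$ give the same observation. In particular $|\theta|\le\eta$ at every pivotal point of $B$, including $x$.

*Volumes.* We also have $|\theta(y_j)|\le\eta$ for $j\in\kappa$. Thus $r^2\le4(|x-z_*|^2+2\eta)$, which gives $|x-z_*|\ge r/3$. Let $e$ be the unit vector along $x-z_*$. On $B$ we have $\partial_e\theta\ge r/3$, and (i) follows.

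On the two caps $\{x'\in B:\pm\langle e,x'-x\rangle\ge a\delta/2\}$,
$$\pm\bigl(\theta(x')-\theta(x)\bigr)\ge ra\delta/3-(a\delta)^2\ge ra\delta/6>2\eta .$$
So $\theta_b$ is positive on one cap and negative on the other. This proves (ii) unless $\theta_b(x)=0$. Those exceptions form a null set, because $|\nabla\theta_b(x)|\ge2r/3-\eta>0$ and there are finitely many choices of $(U,\kappa,b)$. ∎

#### Stage 4: walls are usually isolated

Write $\tilde s(\sigma)=s(\sigma)\operatorname{diam}\sigma$.

**Lemma A.5.** *Let the $y_j$ be independent and uniform in $B_8$, and let $\sigma\ne\sigma'$ be $(m+2)$-sets of indices. For $t,t'>0$:*

*(i) $\mathbb P(\tilde s(\sigma)\le t)\le Ct$, even if one point is fixed arbitrarily in $B_8$;*

*(ii) $\mathbb P\bigl(\tilde s(\sigma)\le t,\ \tilde s(\sigma')\le t'\bigr)\le Ctt'\log\bigl(2+1/\min(t,t')\bigr)$.*

*Proof. Step 1.* We show that for $|\kappa|=m+1$, even with one point fixed,
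$$\mathbb P(s(\kappa)\le t)\le Ct^2.\tag{3}$$
We may assume that $t$ is small. If $s(\kappa)\le t$, the minimizing $\lambda$ has $|\sum\lambda_j|\le t$. So two of its entries have size at least $c$, and one of them belongs to a random point $y_j$. Then
$$\hat y_j=\sum_{k\ne j}w_k\hat y_k+O(t)$$
with bounded $w_k$. After adjusting one coefficient by $O(t)$, we have $\sum w_k=1$.

Almost surely the other $m$ points span a hyperplane. Let $z$ and $R$ be their circumcentre and circumradius in that hyperplane. The point $y'=\sum w_ky_k$ lies in the hyperplane, within $Ct$ of $y_j$, and
$$R^2-|y'-z|^2=\sum w_k|y_k|^2-|y'|^2=O(t).$$
So $y_j$ is within $Ct$ of the hyperplane, and its projection is within $Ct(1+1/R)$ of a sphere in the hyperplane. Given the other points, this has probability at most $Ct^2(1+1/R)$. Finally, $2R$ is at least the distance between two of those points, so $\mathbb E[1/R]\le C$ because $m\ge2$. Summing over $j$ proves (3).

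*Step 2.* Let $\sigma$ consist of $\kappa$ and one more point $y$, and put $r=\operatorname{diam}\sigma$. Choose a unit vector $\zeta$, depending only on the points of $\kappa$, orthogonal to their lifts. Put $P(y)=\langle\zeta,\hat y\rangle$. We claim that
$$s(\kappa)\,|P(y)|\le C\,\tilde s(\sigma).\tag{4}$$
Let $(\lambda,\lambda')$ attain $s(\sigma)$, where $\lambda'$ is the coefficient of $\hat y$. Pairing with $\zeta$ gives $|\lambda'||P(y)|\le s(\sigma)$.

Now move the coefficient $\lambda'$ from $y$ to a point of $\kappa$. The linear combination changes by at most $Cr|\lambda'|$, and the new coefficient vector has norm at least $1-2|\lambda'|$. Since $s(\kappa)\le Cr$, we get $s(\kappa)\le s(\sigma)+Cr|\lambda'|$. Multiplying by $|P(y)|$, which is at most $Cr$, proves (4).

*Step 3.* Uniformly in the unit vector $\zeta=(\zeta_0,\zeta_1,\zeta_2)$, the set $\{y\in B_8:|P(y)|\le t\}$ has volume at most $Ct$. There are three cases.

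- If $|\zeta_2|\ge10^{-3}$, the squared distance from $y$ to a centre of bounded norm lies in an interval of length $Ct$. This suffices because $m\ge2$.
- If $|\zeta_2|<10^{-3}$ and $|\zeta_1|\ge1/30$, the derivative of $P$ in the direction of $\zeta_1$ is bounded below on $B_8$.
- Otherwise $|P|\ge1/2$ on $B_8$.

Together with (4), this gives
$$\mathbb P\bigl(\tilde s(\sigma)\le t\mid(y_j)_{j\in\kappa}\bigr)\le\min\bigl(1,Ct/s(\kappa)\bigr).$$
By (3), the right side has mean at most $Ct$ and second moment at most $Ct^2\log(2+1/t)$. The first bound proves (i), on taking $\kappa$ to contain the fixed point.

For (ii), the two events are independent given the points in $\sigma\cap\sigma'$. Choose $\kappa\supseteq\sigma\cap\sigma'$. By Jensen's inequality, the second-moment bound still holds when we condition only on $\sigma\cap\sigma'$. The same applies to $\sigma'$, and Cauchy–Schwarz finishes the proof. ∎

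#### Completing the proof

Fix $Y_{-1}$. Let $\nu$ be the product of $\mu$ with counting measure on $\{0,1\}$. Put $A_G=\{(x,b):\mathcal O(x,b)=G\}$, and let $\mathcal P$ be the set of pairs $(x,b)$ for which $\mathcal E$ holds and $x$ is pivotal. Non-pivotal points contribute equally to $\pi_0^1$ and $\pi_1^1$, so
$$\Delta_1\le\sum_G\frac{\nu(A_G\cap\mathcal P)^2}{\nu(A_G)}.\tag{5}$$

For each pivotal $x$, take the lexicographically first local $(m+2)$-set $\sigma\ni1$ with $s(\sigma)\le C\eta$. Let $r(x)$ be its diameter, and let $\delta(x)\ge0$ be the largest $\delta$ for which it is $\delta$-isolated. Partition $\mathcal P$ into $O(\log^2n)$ classes $\mathcal P_{r,\delta}$, with $r,\delta\in\{\eta,2\eta,4\eta,\dots\}$, by the conditions
$$r\le\max(r(x),\eta)<2r,\qquad\delta\le\max(\delta(x),\eta)<2\delta .$$

We first claim that
$$\nu(A_G\cap\mathcal P_{r,\delta})\le\frac{C\eta}{r\delta}\,\nu(A_G).\tag{6}$$
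This is trivial if $r\delta<C_1\eta$. Otherwise $r,\delta>\eta$, so $r(x)\ge r$ and $\delta(x)\ge\delta$ on the class, and Lemma A.4 applies. Discard its null set and choose a maximal $a\delta$-separated set among the positions occurring in $A_G\cap\mathcal P_{r,\delta}$. These positions lie in one cell. The balls of radius $a\delta$ about the chosen points cover them with bounded overlap. Since $\mu$ has density bounded above and below, summing the two estimates of Lemma A.4 over the balls proves (6).

Next, averaging over $Y_{-1}$, we claim that
$$\mathbb E_p\,\nu(\mathcal P_{r,\delta})\le C\eta r\delta\,(\log n)^{2m+4}.\tag{7}$$
Membership in the class requires a local $\sigma\ni1$ with $\tilde s(\sigma)\le C\eta r$, together with one of the following:

- $\delta>1/2$;
- $q$ is not constant on $B(x,2\delta)$;
- another local $(m+2)$-set $\sigma'$ has $\tilde s(\sigma')\le32\delta$.

These conditions involve only positions, so we bound them under the unconditioned law $\mu^{\otimes n}$. In the coordinates of a cell, each node has density at most $C\ell^m$ on $B_8$, and there are $O(\ell^{-m})$ cells. A union bound over the at most $2m+3$ nodes other than node 1 costs a factor $C(n\ell^m)^{2m+3}\le C(\log n)^{2m+3}$.

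In the first case, use Lemma A.5(i). In the second, use it conditionally on $X_1$; by (1), the condition on $X_1$ has probability at most $C\delta\ell/h\le C\delta\log n$. In the third, use Lemma A.5(ii). This proves (7).

Applying Cauchy–Schwarz over the classes in (5), and then (6) and (7), we obtain
$$\mathbb E_p\Delta_1\le C\log^2n\sum_{r,\delta}\frac{\eta}{r\delta}\,\mathbb E_p\nu(\mathcal P_{r,\delta})\le C\eta^2(\log n)^{2m+8}.$$
Since $\eta\le Cn^{-2/m}\log n$, Lemma A.2 gives $\mathrm{TV}_n\le C\varepsilon_n$. ∎

**Remark A.6.** Stages 2–4 apply to any two $g$-costs. Squared ambient distance under a smooth isometric embedding is a $g$-cost. By the triangle inequality, the bound $O(\varepsilon_n)$ therefore also holds for the restricted Delaunay complexes of fixed embeddings of $(M,g)$ and $(M,g')$.

### A.2 Proof of Theorem 4.2

On $\mathbb R^m/\mathbb Z^m$, choose $e^{2\omega}=1+Q$ near the origin, where $Q(x)=x_1^2-x_2^2$. In this subsection take $h=1/\lceil n^{1/m}\rceil$. Let $q$ be the grid of side $h/N$, where $N$ is a large fixed integer.

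**The change in a circumball.** Let $\chi$ be the cost from Lemma A.1. Taylor's theorem gives
$$h^{-2}\chi(a+hz,a+hy)=|y-z|^2+h^2E(a,z,y,h),$$
with $E$ smooth up to $h=0$. Near the origin, $\chi(0,\cdot)=d_{g'}(0,\cdot)^2$ satisfies the eikonal equation $|\nabla\chi|^2=4(1+Q)\chi$. Comparing quartic terms gives $E(0,0,y,0)=|y|^2Q(y)/3$.

Consider vertices $a+hy_j$, with $\mathbf y=(y_0,\dots,y_m)$ near $\mathbf y^*=(-e_1,e_1,e_2,\dots,e_m)$. Let $\mathsf B$ be their open Euclidean circumball. By the implicit function theorem, the equations
$$|y_j-z|^2+h^2E(a,z,y_j,h)=\tau,\qquad j=0,\dots,m,$$
have a unique solution $(z,\tau)$ near $(0,1)$. It defines an open $\chi$-ball $\mathsf B'$ whose boundary is within $Ch^3$ of $\partial\mathsf B$, and
$$|\mathsf B'|-|\mathsf B|=h^{m+2}\,V(a,\mathbf y,h)$$
with $V$ continuous up to $h=0$.

At $a=0$ and $\mathbf y=\mathbf y^*$, averaging the equations for $\pm e_1$ gives $\tau=1+h^2/3+o(h^2)$. The rescaled squared radius of $\mathsf B'$ in unit direction $u$ is then $1+h^2(1-Q(u))/3+o(h^2)$. Since $Q$ has spherical mean zero, $V(0,\mathbf y^*,0)=m|B_1|/6>0$.

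**The statistic.** Use the $\Theta(n)$ sites $a\in10h\mathbb Z^m$ in a small fixed neighbourhood of the origin. At each site, let $D$ be the union of the grid cubes $D_j=a+hy_j^*+[0,h/N)^m$. For vertices in these cubes, $|(\mathsf B\triangle\mathsf B')\cap D|\le Ch^{m+2}N^{1-m}$, with $C$ independent of $N$. Fixing $N$ large, we get
$$|\mathsf B'\cup D|\ge|\mathsf B\cup D|+ch^{m+2}.$$

Let $Z$ count the sites where each $D_j$ holds exactly one node and the ball $\mathsf B$ of these nodes is empty. Define $Z'$ in the same way using $\mathsf B'$. A site contributes to $Z$ with probability
$$\frac{n!}{(n-m-1)!}\int_{D_0\times\dots\times D_m}\bigl(1-|\mathsf B\cup D|\bigr)^{n-m-1},$$
and likewise for $Z'$. Since $nh^m\asymp1$, these probabilities differ by at least $ch^2$. Therefore
$$d_n:=(\mathbb EZ-\mathbb EZ')/\sqrt n\ \ge\ c\,n^{1/2-2/m}.$$

An observer can count the sites where each cube holds exactly one node and these nodes form a simplex. Outside an event of probability $Ce^{-cn}$, this count equals $Z$ under $g$ and $Z'$ under $g'$.

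To see this, take $r_0$ small and suppose the sample is $r_0$-dense. Any witness for the vertices $x_0,\dots,x_m$ then lies within $3r_0$ of $a$. On that ball, the map $z\mapsto\bigl((\chi(z,x_j)-\chi(z,x_0))/h\bigr)_{j\ge1}$ has derivative within $O(r_0^2+1/N)$ of a fixed invertible matrix. It is thus injective, and the centre of $\mathsf B'$ is the only possible witness. The same argument applies to $\mathsf B$.

**The lower bound.** Moving one node changes $Z$ or $Z'$ by at most $2$. The bounded differences inequality [18] gives $\mathbb P(|Z-\mathbb EZ|>t\sqrt n)\le2e^{-t^2/2}$, and the same for $Z'$.

Let $\epsilon$ be the total variation distance between their laws. Couple them so that they differ with probability $\epsilon$. The tail bounds give
$$d_n=\mathbb E\bigl[(Z-Z')1_{Z\ne Z'}\bigr]/\sqrt n\le d_n\epsilon+C\epsilon\sqrt{\log(e/\epsilon)}.$$
Hence $n^{1/2-2/m}(1-\epsilon)\le C\epsilon\sqrt{\log(e/\epsilon)}$. Since $\mathrm{TV}_n\ge\epsilon-Ce^{-cn}$, all three claims follow. ∎

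### A.3 From conformal invariance to output mismatch

Apply Theorem 4.1 with the Voronoi quantizer of a maximal $h$-separated set, which satisfies (1) as in Stage 2. We obtain a coupling of a $\mu$-sample meshed with $g$ and a $\mu$-sample meshed with $g'$. With probability at least $1-C\varepsilon_n$, the complexes coincide and corresponding nodes are within $2h$ of each other. Run the rule with the same randomness on both. On this event, the attention matrices coincide too.

**Proof of Corollary 4.3.** Use this coupling with $\mu=\rho\,\mathrm{vol}_g$ and $g'=\rho^{2/m}g$, whose volume measure is $\mu$. The outputs are bounded, and both $v$ and $T_{g'}v$ are uniformly continuous. So convergence to $T_{g'}$ transfers from one mesh to the other. Every unit-volume metric in the class has the form $\rho^{2/m}g$, which gives the last claim. ∎

For a smooth signed measure $u$, let $\|u\|$ be the norm of its density with respect to a fixed smooth volume. For a $\mu$-sample meshed with $g$, define
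$$J_{g,\mu}(u,v)=\mathbb E\,\frac1n\sum_i\frac{du}{d\mu}(X_i)\,o_i .$$
Since $h\le\varepsilon_n$, the coupling gives
$$|J_{g,\mu}(u,v)-J_{g',\mu}(u,v)|\le C\varepsilon_n\|u\|\|v\|.\tag{8}$$
Averaging over which nodes are kept shows that
$$J_{g,\rho\,\mathrm{vol}_g}(u,v)=\mathbb E\,\frac2n\sum_{i\text{ kept}}\frac{du}{d\mathrm{vol}_g}(X_i)\,o_i^{\rm fine}.$$
With $o_i^{\rm coarse}$ in place of $o_i^{\rm fine}$, the right side does not depend on $\rho$. Therefore
$$|J_{g,\rho\,\mathrm{vol}_g}(u,v)-J_{g,\mathrm{vol}_g}(u,v)|\le C\bigl(\mathrm{Mis}_n(g,\rho)+\mathrm{Mis}_n(g,1)\bigr)\|u\|\|v\|.\tag{9}$$

**Proof of Theorem 4.4.** Choose a smooth $v:M\to[0,1]$ and smooth positive probability measures $\mu_0,\mu_K$ with
$$\int v\,d\mu_0\le\frac1{4L},\qquad\int(1-v)\,d\mu_K\le\frac1{4L}.$$
Interpolate linearly between them in $K$ steps, with $K$ so large that each $\rho_k=d\mu_{k+1}/d\mu_k$ is $\beta$-mild. Let $g_k$ be the metric in the class with volume measure $\mu_k$. Our list consists of the pairs $(g_k,\rho_k)$ and $(g_k,1)$ for $k<K$.

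Fix a smooth probability measure $u$. Using $\alpha_{ij}\le L/n$ and the independence of distinct nodes,
$$J_{g_0,\mu_0}(u,v)\le\frac14+\frac Ln,\qquad J_{g_K,\mu_K}(u,v)=1-J_{g_K,\mu_K}(u,1-v)\ge\frac34-\frac Ln .$$
Pass from $(g_k,\mu_k)$ to $(g_k,\mu_{k+1})$ by (9), and then to $(g_{k+1},\mu_{k+1})$ by (8). Summing over $k$ gives
$$\tfrac12-2L/n\le C\max\mathrm{Mis}_n+C\varepsilon_n,$$
where the maximum is over the list. For $m\le3$ we have $\varepsilon_n\to0$, which proves the theorem. ∎

**Proof of Theorem 4.5.** By the uniformization theorem, we may assume that $g$ is conformal to the round metric on $S^2\subset\mathbb R^3$. Write $\mu=\mathrm{vol}_g$, $J=J_{g,\mu}$ and
$$\xi=\varepsilon_n+\sup_{\rho\ \beta\text{-mild}}\mathrm{Mis}_n(g,\rho).$$
For an orientation-preserving Möbius map $\gamma$, let $\gamma^*u=(\gamma^{-1})_*u$. Since $\mathrm{Del}_g(\gamma X)=\mathrm{Del}_{\gamma^*g}(X)$,
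$$J_{g,\gamma_*\mu}(u,v)=J_{\gamma^*g,\mu}(\gamma^*u,v\circ\gamma).$$
The metric $\gamma^*g$ is conformal to $g$. For $\gamma$ in a small compact neighbourhood of the identity, the density of $\gamma_*\mu$ is $\beta$-mild. For these $\gamma$, (8) and (9) give
$$|J(\gamma^*u,v\circ\gamma)-J(u,v)|\le C\xi\,\|u\|\|v\|.\tag{10}$$
The group is connected, so any compact subset lies in a fixed power of this neighbourhood. By telescoping, (10) holds on every compact subset, with a larger constant.

Let $\bar J(u,v)$ be the average of $J(R^*u,v\circ R)$ over $R\in SO(3)$. By (10), $|\bar J(u,v)-J(u,v)|\le C\xi\|u\|\|v\|$. So $\bar J$ also satisfies (10).

We have $J(u,v)=\int Tv\,du$ for the Markov kernel $Tv(x)=\frac1n\sum_i\mathbb E[o_i\mid X_i=x]$. Let $u_0$ be the round probability measure, and put $W(dx,dy)=u_0(dx)\,T(x,dy)$. Then
$$\bar J(fu_0,v)=\int f(x)v(y)\,d\bar W,$$
where $\bar W$ is the average of $W$ under simultaneous rotations. By rotation invariance, both marginals of $\bar W$ equal $u_0$, and the conditional mean of $y$ given $x$ is $\vartheta x$, where $\vartheta=\int\langle x,y\rangle\,dW$.

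Fix a dilation $\gamma$ along the third axis, so that $a=\int x_3\,d(\gamma^*u_0)\ne0$. Take $v=x_3\circ\gamma^{-1}$. Then
$$\bar J(u_0,v)=a,\qquad\bar J(\gamma^*u_0,v\circ\gamma)=\vartheta a .$$
So (10) for $\bar J$ gives $1-\vartheta\le C\xi$. The measures $\mu$ and $u_0$ are comparable, as are $d_g$ and the chordal distance. Hence
$$\mathrm{Spread}_n\le C\int|x-y|^2\,dW=2C(1-\vartheta)\le C'\xi,$$
which is the first claim.

For an $L$-bounded rule, the expected weight that a row places within distance $t$ of its own node is at most $L(Ct^2+1/n)$. This is at most $1/2$ when $t^2=1/(4CL)$ and $n\ge4L$. Thus $\mathrm{Spread}_n\ge t^2/2\ge c/L$. ∎
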